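\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\def\grad{\nabla}
\def\bq{\mathbf{q}}\def\bs{\mathbf{s}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\cB{\mathcal{B}}\def\cO{\mathcal{O}}\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}\def\cX{\mathcal{X}}
\def\mE{\mathbb{E}}\def\mR{\mathbb{R}}
\def\norm#1{\|#1\|}
\def\ip#1{\langle#1\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Short Proofs of the Sample Complexities of\\ Stochastic Composition Bregman Gradient Methods}
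\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Davanloo Tajbakhsh established the sample complexities of three Bregman gradient algorithms for two-level stochastic compositions of relatively smooth functions. We give short proofs of all three theorems. The algorithms, parameters and stationarity measures are unchanged, and our bounds are no larger than the original ones, constants included. The proofs keep the optimal value of the sampled subproblem in the descent inequality and bound it by evaluating the subproblem at half of the exact step. For the two prox-linear algorithms, this removes the stability analysis of the subproblem's minimizer, the longest step of the original argument. When the outer reference function has a globally Lipschitz gradient, the same proof also lowers the number of calls to the inner function value oracle from $\cO(\epsilon^{-3})$ to $\cO(\epsilon^{-2})$ with mini-batches, and from $\cO(\epsilon^{-5/2})$ to $\cO(\epsilon^{-3/2})$ with variance reduction.
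\end{abstract}

\textbf{keywords:} composition optimization, relative smoothness, sample complexity, model decrease

\section{Introduction}
We revisit the stochastic composition problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\cX}F(\bx)\triangleq f(g(\bx)),\qquad f(\bu)\triangleq\mE[f_\varphi(\bu)],\quad g(\bx)\triangleq\mE[g_\xi(\bx)],
\end{equation}
where $\cX\subseteq\mR^n$ is closed and convex, and $f_\varphi:\mR^d\to\mR$ and $g_\xi:\mR^n\to\mR^d$ are continuously differentiable. The curvature of one or both levels is measured against a convex reference function, which need not be quadratic.

\begin{example}[Mean-variance objective \cite{LT}]
For a random reward $r_\xi$, the objective $-\mE[r_\xi(\bx)]+\operatorname{Var}[r_\xi(\bx)]$ has the form \eqref{eq:problem} with $g_\xi=(r_\xi,r_\xi^2)$ and $f(\bu)=-u_1+u_2-u_1^2$. A quadratic reward makes $g$ quartic, and a natural reference function is then $\frac12\norm{\bx}^2+\frac14\norm{\bx}^4$.
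\end{example}

Liu and Davanloo Tajbakhsh \cite{LT} proposed three algorithms for \eqref{eq:problem}, for the smooth of relative-smooth (SoR), relative-smooth of relative-smooth (RoR), and relative-smooth of smooth (RoS) compositions. At a point $\bx$, each algorithm builds a sampled model $P$ of $F-F(\bx)$ and moves to its minimizer $\bx^+$. Stationarity, however, is defined through the exact model $Q$, which the algorithm never sees. A complexity proof has to connect the two. We do so through the chain
\begin{equation}\label{eq:chain}
F(\bx^+)-F(\bx)\ \lesssim\ P(\bx^+)\ \le\ P(\by)\ \lesssim\ Q(\by),
\end{equation}
where $\lesssim$ hides estimation errors. When $\by$ is reached by half of the exact step, $Q(\by)$ is at most a negative multiple of the stationarity measure, and summing \eqref{eq:chain} gives the complexity bound.

\subsection{Related Work}
Two lines of research are relevant to our proofs.

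\textbf{Stochastic composition optimization.}
Wang, Fang and Liu \cite{WFL} track the inner function value by a moving average. Chen, Sun and Yin \cite{CSY} add the correction used in the SoR algorithm, and the merit function of Section~\ref{sec:sor} is theirs. The RoS algorithm uses the SARAH/SPIDER estimator \cite{SARAH,SPIDER}. Zhang and Xiao \cite{ZX} and Tran-Dinh, Pham and Nguyen \cite{TPN} analyze Euclidean stochastic prox-linear methods for convex $f$. Wu and Grimmer \cite{WG} give a unified high-probability theory in that setting, which does not cover SARAH/SPIDER.

The closest arguments to ours are those of \cite{ZX} and \cite{LT}. For prox-linear steps, both use $P(\bx^+)\le P(\bx)$ to show that the sampled steps are short. They transfer this to the exact steps by bounding the distance between the minimizers of $P$ and $Q$; see \cite[Lemma~2]{ZX} and \cite[Lemma~3.7]{LT}. We avoid this transfer.

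\textbf{Bregman methods and model decrease.}
Relative smoothness was developed in \cite{BBT,LFN}. Measuring progress by the optimal value of a regularized model, and bounding that value along a segment, are classical devices; see Nesterov \cite{N07,N13}. Fatkhullin and He \cite{FH} use the optimal value of the exact model, the Bregman forward-backward envelope, to analyze single-level stochastic mirror descent. Their Lemma~4.2 shows that it dominates the Bregman gradient mapping at half the step size, and \eqref{eq:half} below is a version of that observation. Jiang, Bi and Zhang \cite{JBZ} allow sampled Bregman distances, for single-level problems and a different stationarity measure.

\subsection{Contributions}
\begin{enumerate}
\item For the SoR composition, we prove \cite[Theorem~2.1]{LT} with a larger range of step sizes. The proof never evaluates $F$ at the exact step and needs no lower curvature bound on $F$.
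\item For the RoR and RoS compositions, we derive \cite[Theorems~3.1 and~3.2]{LT} from a midpoint test (Lemma~\ref{lem:mid}). The decrease of the sampled model controls both the sampled step and the exact step, so one telescoping sum suffices.
\item Under a global Lipschitz constant for the gradient of the outer reference function, changing one inequality improves both inner function value complexities (Corollary~\ref{cor:better}).
\end{enumerate}
The variance estimates are standard, and \eqref{eq:lower} is the computation behind \cite[Lemma~3.4]{LT} with the model value retained. We include their proofs, so no result of \cite{LT} is assumed.

\subsection*{Preliminaries}
We write $\grad g(\bx)\in\mR^{n\times d}$, so that $\grad F(\bx)=\grad g(\bx)\grad f(g(\bx))$. Vectors carry the Euclidean norm and matrices the Frobenius norm. The mini-batch variance bounds in \cite{LT} also require this choice; compare \cite{WG}.

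\begin{definition}[Bregman distance and relative smoothness]
For differentiable convex $h$, let $D_h(\by,\bx)\triangleq h(\by)-h(\bx)-\ip{\grad h(\bx),\by-\bx}$. A map $\psi$ is $L$-smooth relative to $h$ if
$\norm{\psi(\by)-\psi(\bx)-\grad\psi(\bx)^\top(\by-\bx)}\le LD_h(\by,\bx)$ for all $\bx,\by$.
\end{definition}

The following assumption is in force throughout. The constants $C$ and $L$, with any subscript, are positive.

\begin{assumption}\label{as:base}
The stochastic gradients are unbiased, and on $\bx\in\cX$, $\bu\in\mR^d$:
\begin{enumerate}[label=(\alph*),nosep]
\item $g$ is $L_g$-smooth relative to a $1$-strongly convex function $h_g$, differentiable near $\cX$;
\item $\mE\norm{\grad f_\varphi(\bu)}^2\le C_f^2$, $\ \mE\norm{\grad g_\xi(\bx)}^2\le C_g^2$, and $\mE\norm{g_\xi(\bx)-g(\bx)}^2\le\sigma_g^2$;
\item $F(\bx)\ge F^*$.
\end{enumerate}
\end{assumption}
Here and in Assumptions~\ref{as:sor} and~\ref{as:ror}, smoothness is required only of the means $f$ and $g$. The averaged conditions of \cite{LT} imply this by Jensen's inequality. By (b), $f$ is $C_f$-Lipschitz and $\norm{\grad g}\le C_g$. Integration along a segment gives $\mE\norm{g_\xi(\by)-g_\xi(\bx)}^2\le C_g^2\norm{\by-\bx}^2$. By (a),
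\begin{equation}\label{eq:lin}
F(\by)\le f\big(g(\bx)+\grad g(\bx)^\top(\by-\bx)\big)+C_fL_gD_{h_g}(\by,\bx).
\end{equation}
We also use quadratic growth: if $\bx^+$ minimizes a $\mu$-strongly convex function $P$ over $\cX$, then
\begin{equation}\label{eq:growth}
P(\bx^+)\le P(\by)-\tfrac{\mu}{2}\norm{\by-\bx^+}^2,\qquad\forall\by\in\cX.
\end{equation}

Every batch $\cB$ consists of i.i.d.\ samples independent of all earlier ones, and $\mE_{\cB}$ denotes the sample mean over it. Such a mean has $1/|\cB|$ times the variance of one sample. At a point $\bx$, the algorithms hold estimates $\bu$ of $g(\bx)$ and $\bv$ of $\grad g(\bx)$, and then compute
\begin{equation}\label{eq:w}
\bs=\mE_{\cB_{\grad f}}[\grad f_\varphi(\bu)],\qquad\bw=\bv\bs.
\end{equation}
We measure the errors by
\[
e_u\triangleq C_f\norm{\bu-g(\bx)},\quad e_v\triangleq C_f\norm{\bv-\grad g(\bx)},\quad
e_s\triangleq\norm{\bw-\bv\grad f(\bu)},\quad e_w\triangleq\norm{\bw-\grad F(\bx)}.
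\]
The next two lemmas are proved in Appendix~\ref{app:est}.

\begin{lemma}[Recursive estimator, cf.\ \cite{CSY,SPIDER}]\label{lem:rec}
Fix $\bx,\by,\bq$ and $\beta\in[0,1]$. Let $\psi_\xi$ be a random map with mean $\psi$ and variance at most $\sigma^2$, such that $\mE\norm{\psi_\xi(\by)-\psi_\xi(\bx)}^2\le L^2\norm{\by-\bx}^2$. Then $\bq^+=\mE_\cB[\psi_\xi(\by)+(1-\beta)(\bq-\psi_\xi(\bx))]$ satisfies
\[
\mE\norm{\bq^+-\psi(\by)}^2\le(1-\beta)^2\norm{\bq-\psi(\bx)}^2+(\beta\sigma+L\norm{\by-\bx})^2/|\cB|.
\]
\end{lemma}

\begin{lemma}[Gradient error, cf.\ {\cite[Lemma~2.4]{LT}}]\label{lem:w}
Let $\bw$ be given by \eqref{eq:w}, and suppose that $\norm{\grad f(\bu)-\grad f(g(\bx))}\le\ell\norm{\bu-g(\bx)}$. Then
\[
\mE e_s^2\le\frac{C_f^2\,\mE\norm{\bv}^2}{|\cB_{\grad f}|},\qquad
\mE e_w^2\le2C_g^2\ell^2\,\mE\norm{\bu-g(\bx)}^2+2\mE e_v^2+\frac{2C_f^2C_g^2}{|\cB_{\grad f}|}.
\]
\end{lemma}

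\section{The Smooth of Relative-smooth (SoR) Composition}\label{sec:sor}

\subsection{Upper Bound for the Composition Function}
\begin{assumption}[SoR composition]\label{as:sor}
The gradient of $f$ is $L_f$-Lipschitz.
\end{assumption}
Put $m\triangleq C_g^2L_f$ and $h\triangleq\frac m2\norm{\cdot}^2+C_fL_gh_g$, which is $m$-strongly convex. Applying the quadratic upper bound for $f$ in \eqref{eq:lin} gives
\begin{equation}\label{eq:sor-upper}
F(\by)\le F(\bx)+\ip{\grad F(\bx),\by-\bx}+D_h(\by,\bx).
\end{equation}

\subsection{Sample Complexity of the SoR Algorithm}
\begin{algorithm}[ht]
\caption{SoR \cite{LT}}\label{alg:sor}
\begin{algorithmic}[1]
\REQUIRE $\bx^0\in\cX$, $\bu^0\in\mR^d$, $\{\tau_k\}$, $\{\beta_k\}$
\FOR{$k=0,\dots,K-1$}
\STATE $\bv^k=\mE_{\cB^k_{\grad g}}[\grad g_\xi(\bx^k)]$; compute $\bw^k$ by \eqref{eq:w} with batch $\cB^k_{\grad f}$
\STATE $\bx^{k+1}=\argmin_{\by\in\cX}\ip{\bw^k,\by-\bx^k}+D_h(\by,\bx^k)/\tau_k$
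\STATE $\bu^{k+1}=\mE_{\cB_g^{k+1}}[g_\xi(\bx^{k+1})+(1-\beta_k)(\bu^k-g_\xi(\bx^k))]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in \cite[Lemma~2.5 and Theorem~2.1]{LT}, the stationarity measure for Algorithm~\ref{alg:sor} is $D_h(\hat\bx^{k+1},\bx^k)/\tau_k^2$, where
\[
\hat\bx^{k+1}\triangleq\argmin_{\by\in\cX}\ \ip{\grad F(\bx^k),\by-\bx^k}+\frac2{\tau_k}D_h(\by,\bx^k).
\]
It vanishes exactly when $-\grad F(\bx^k)$ is normal to $\cX$ at $\bx^k$. The point $\hat\bx^{k+1}$ is an exact step with half the step size, and it is our test point. The following lemma and theorem are proved in Appendix~\ref{app:sor}.

\begin{lemma}\label{lem:sor}
Under Assumptions~\ref{as:base} and~\ref{as:sor}, Algorithm~\ref{alg:sor} satisfies
\[
F(\bx^{k+1})-F(\bx^k)+\Big(\frac1{\tau_k}-1\Big)D_h(\bx^{k+1},\bx^k)
\le-\frac1{\tau_k}D_h(\hat\bx^{k+1},\bx^k)+\frac{\tau_k}{2m}\norm{\bw^k-\grad F(\bx^k)}^2.
\]
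\end{lemma}

\begin{theorem}[SoR sample complexity]\label{thm:sor}
Let Assumptions~\ref{as:base} and~\ref{as:sor} hold. Run Algorithm~\ref{alg:sor} with $0<\tau_k\le L_f/(L_f+4)$ and $\beta_k\in(0,1]$ such that $(1-\beta_k)^2+\tau_kL_f\le1$. Choose weights $0<\pi_k\le\tau_k$, and draw $R\in\{0,\dots,K-1\}$ independently with probabilities proportional to $\pi_k$. Then
\[
\mE\bigg[\frac{D_h(\hat\bx^{R+1},\bx^R)}{\tau_R^2}\bigg]\le\frac{V^0+\sum_{k=0}^{K-1}\zeta_k}{\sum_{k=0}^{K-1}\pi_k},\qquad
\zeta_k\triangleq\frac{\tau_kC_f^2}{L_f|\cB^k_{\grad f}|}+\frac{\tau_kC_f^2}{L_f|\cB^k_{\grad g}|}+\frac{2\beta_k^2\sigma_g^2}{|\cB_g^{k+1}|},
\]
where $V^k\triangleq F(\bx^k)-F^*+\norm{\bu^k-g(\bx^k)}^2$.
\end{theorem}

Theorem~2.1 of \cite{LT} is the case $\tau_k<\min\{1/2,L_f/(L_f+8)\}$ and $\pi_k=\tau_k-2\tau_k^2$. Take a constant admissible step $\tau\le1/L_f$, $\beta_k=\tau L_f$, and $K$ and all batch sizes of order $\epsilon^{-1}$. The bound is then at most $\epsilon$ after $\cO(\epsilon^{-2})$ calls to each oracle.

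\section{The Relative-smooth of Relative-smooth (RoR) and\\ Relative-smooth of Smooth (RoS) Compositions}
The Bregman term of the subproblem now depends on the estimates. Section~\ref{sec:model} treats arbitrary estimates, and Sections~\ref{sec:ror} and~\ref{sec:ros} substitute the two estimators of \cite{LT}.

\subsection{The Sampled Model and the Midpoint Test}\label{sec:model}
\begin{assumption}[RoR composition]\label{as:ror}\
\begin{enumerate}[label=(\alph*),nosep]
\item $f$ is $L_f$-smooth relative to a convex, $C_{h_f}$-Lipschitz function $h_f:\mR^d\to\mR$.
\item $f$ and $h_f$ are twice differentiable, and $\grad h_f$ is $L_{h_f}$-Lipschitz on an open convex set $\cU$ that almost surely contains $\bu$ and $g(\bx)$ at every iteration.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption~5 of \cite{LT} requires $\grad h_f$ to be $L_{h_f}$-Lipschitz on bounded sets. With one constant for all such sets, this is (b) with $\cU=\mR^d$. If the constant refers to a ball containing the points $\bu$ and $g(\bx)$ of the run, then $\cU$ is that ball. Theorems~\ref{thm:ror} and~\ref{thm:ros} cover both readings.
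\end{remark}

Expanding (a) to second order gives $\pm\grad^2f\preceq L_f\grad^2h_f$. Hence $\grad f$, like $L_f\grad h_f$, is Lipschitz on $\cU$ with constant $\ell\triangleq L_fL_{h_f}$. We abbreviate
\[
p\triangleq C_fL_g,\quad\rho\triangleq\frac{C_{h_f}L_f}{C_f},\quad\kappa\triangleq\frac{C_g\ell}{C_f},\quad
\lambda\triangleq(1+2\rho)p,\quad M_1\triangleq\lambda\tau-(p+2)\tau^2,
\]
and fix a step size $0<\tau<\min\{1,\lambda/(p+2)\}$, so that $0<M_1\le\lambda\tau$. The sampled model at $\bx$ is
\begin{equation}\label{eq:P}
P(\by)\triangleq\ip{\bw,\by-\bx}+\frac{L_f}{\tau}D_{h_f}\big(\bu+\bv^\top(\by-\bx),\bu\big)+\frac\lambda\tau D_{h_g}(\by,\bx).
\end{equation}
The exact model $Q$ is obtained by replacing $(\bu,\bv,\bw)$ with $(g(\bx),\grad g(\bx),\grad F(\bx))$. Both models are $(\lambda/\tau)$-strongly convex and vanish at $\bx$. Let $\bx^+$ and $\tilde\bx^+$ be the minimizers of $P$ and $Q$ over $\cX$. The stationarity measure of \cite{LT} is $\norm{\tilde\bx^+-\bx}^2/\tau^2$. We control it through the \emph{model decrease}
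\[
G\triangleq-P(\bx^+)\ge0.
\]

\begin{lemma}[Midpoint test]\label{lem:mid}
Let $P$ and $Q$ be $\mu$-strongly convex on $\cX$, vanish at $\bx\in\cX$, and have minimizers $\bx^+$ and $\tilde\bx^+$. If $P(\by)\le Q(\by)+a+b\norm{\by-\bx}$ on $\cX$, then $G=-P(\bx^+)$ satisfies
\[
\norm{\bx^+-\bx}^2\le\frac{2G}\mu,\qquad\norm{\tilde\bx^+-\bx}^2\le\frac{4(G+a)}\mu+\frac{2b^2}{\mu^2}.
\]
\end{lemma}
\begin{proof}
The first claim is \eqref{eq:growth} at $\by=\bx$. Likewise $Q(\tilde\bx^+)\le-\mu r^2/2$, where $r=\norm{\tilde\bx^+-\bx}$. At the midpoint $\by=(\bx+\tilde\bx^+)/2$, strong convexity gives $Q(\by)\le\frac12Q(\tilde\bx^+)-\frac\mu8r^2\le-\frac{3\mu}8r^2$. Therefore
\[
-G\le P(\by)\le-\frac{3\mu}8r^2+a+\frac{br}2\le-\frac\mu4r^2+a+\frac{b^2}{2\mu}.\qedhere
\]
\end{proof}

The next lemma supplies the two outer links of \eqref{eq:chain}. Its proof, and the remaining proofs of this section, are in Appendix~\ref{app:ror}.

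\begin{lemma}\label{lem:model}
Under Assumptions~\ref{as:base} and~\ref{as:ror}, for every $\by\in\cX$ and $\bz=\by-\bx$,
\begin{align}
F(\by)-F(\bx)&\le P(\by)-\Big(\frac{M_1}{2\tau^2}+1\Big)\norm{\bz}^2+2e_u+(e_v+e_s)\norm{\bz},\label{eq:lower}\\
P(\by)&\le Q(\by)+\frac{2\rho e_u}\tau+\Big(e_w+\frac{2\rho e_v+\kappa e_u}\tau\Big)\norm{\bz}.\label{eq:upper}
\end{align}
\end{lemma}

Consider $N$ consecutive steps $\bx\mapsto\bx^+$ from $\bx^0$, and let $\Delta\triangleq F(\bx^0)-F^*$. A bar denotes the expectation averaged over these steps. Define
\[
T\triangleq\frac{\overline{\norm{\bx^+-\bx}^2}}{\tau^2},\quad
\widetilde T\triangleq\frac{\overline{\norm{\tilde\bx^+-\bx}^2}}{\tau^2},\quad
U\triangleq\big(\overline{e_u^2}\big)^{1/2},\quad Y\triangleq\overline{e_v^2},\quad Z\triangleq\frac{C_f^2C_g^2}{|\cB_{\grad f}|}.
\]
Thus $\widetilde T$ is the quantity bounded in \cite[Theorems~3.1 and~3.2]{LT}. Averaging the last two lemmas gives the following.

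\begin{lemma}\label{lem:avg}
Under Assumptions~\ref{as:base} and~\ref{as:ror}, for any square-integrable estimates $\bu,\bv$, with $\bw$ given by \eqref{eq:w},
\begin{gather}
\overline G+\tfrac12M_1T\le\Delta/N+2U+\tfrac12\big(Y+\overline{e_s^2}\big),\label{eq:G}\\
T\le\frac{2\overline G}{\lambda\tau},\qquad
\widetilde T\le\frac{4\overline G}{\lambda\tau}+\theta\big(a_1U+a_2U^2+a_3Y+a_4Z\big),\label{eq:T}
\end{gather}
where
\[
\theta\triangleq\frac{1+\rho}{1+2\rho}\le1,\quad a_1\triangleq\frac{8\rho}{p\tau^2},\quad
a_2\triangleq\frac{\kappa^2}{p^2}\Big(4+\frac2{\rho\tau^2}\Big),\quad
a_3\triangleq\frac4{p^2}\Big(1+\frac\rho{\tau^2}\Big),\quad a_4\triangleq\frac4{p^2}.
\]
\end{lemma}

\subsection{Sample Complexity of the RoR Algorithm}\label{sec:ror}
Algorithm~\ref{alg:ror} contains both prox-linear methods of \cite{LT} and performs $N=KJ$ steps. With $J=1$ it is the mini-batch RoR algorithm. With general $J$ and $h_g=\frac12\norm{\cdot}^2$ it is the variance-reduced algorithm RoS-VR.

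\begin{algorithm}[ht]
\caption{RoR ($J=1$) and RoS-VR \cite{LT}}\label{alg:ror}
\begin{algorithmic}[1]
\REQUIRE $\bx^0\in\cX$, $\tau$, $K$, $J$, batch sizes
\FOR{$t=0,\dots,KJ-1$}
\IF{$J$ divides $t$}
\STATE $\bu^t=\mE_{\cB_g}[g_\xi(\bx^t)]$ and $\bv^t=\mE_{\cB_{\grad g}}[\grad g_\xi(\bx^t)]$
\ELSE
\STATE $\bu^t=\bu^{t-1}+\mE_{\cS_g}[g_\xi(\bx^t)-g_\xi(\bx^{t-1})]$
\STATE $\bv^t=\bv^{t-1}+\mE_{\cS_{\grad g}}[\grad g_\xi(\bx^t)-\grad g_\xi(\bx^{t-1})]$
\ENDIF
\STATE Compute $\bw^t$ by \eqref{eq:w}, and let $\bx^{t+1}$ minimize the model \eqref{eq:P} at $\bx^t$ over $\cX$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[RoR sample complexity]\label{thm:ror}
Let Assumptions~\ref{as:base} and~\ref{as:ror} hold and let $\epsilon>0$. Run Algorithm~\ref{alg:ror} with $J=1$, $0<\tau<\min\{1,\lambda/(p+2)\}$, and
\[
|\cB_g|\ge\frac{16C_f^2\sigma_g^2}{M_1^2\epsilon^2},\qquad|\cB_{\grad f}|,\,|\cB_{\grad g}|\ge\frac{2C_f^2C_g^2}{M_1\epsilon}.
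\]
Then
\begin{equation}\label{eq:ror}
\widetilde T\le\frac{4\Delta}{M_1K}
+\Big(4+\frac{4M_1}{p^2}+\frac{2\rho M_1}{p\tau^2}+\frac{2\rho M_1}{p^2\tau^2}\Big)\epsilon
+\frac{\kappa^2M_1^2}{p^2}\Big(\frac14+\frac1{8\rho\tau^2}\Big)\epsilon^2.
\end{equation}
\end{theorem}
Taking $K=\lceil\epsilon^{-1}\rceil$ gives $\widetilde T=\cO(\epsilon)$ with $\cO(\epsilon^{-3})$ samples of $g_\xi$ and $\cO(\epsilon^{-2})$ samples of each gradient.

\subsection{Sample Complexity of the Variance-reduced RoS Algorithm}\label{sec:ros}
\begin{assumption}[RoS composition]\label{as:ros}
Assumption~\ref{as:ror} holds, $h_g=\frac12\norm{\cdot}^2$, and
$\mE\norm{\grad g_\xi(\by)-\grad g_\xi(\bx)}^2\le L_g^2\norm{\by-\bx}^2$ for all $\bx,\by\in\cX$.
\end{assumption}

\begin{theorem}[RoS-VR sample complexity]\label{thm:ros}
Let Assumptions~\ref{as:base} and~\ref{as:ros} hold, let $\epsilon>0$, and let $0<\tau<p/(p+2)$. Put $M_2\triangleq\frac12(p\tau-(p+2)\tau^2)$ and $\eta\triangleq M_2\epsilon$. Run Algorithm~\ref{alg:ror} with
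\[
|\cB_g|\ge\frac{36C_f^2\sigma_g^2}{\eta^2},\quad|\cB_{\grad f}|,\,|\cB_{\grad g}|\ge\frac{15C_f^2C_g^2}{2\eta},\quad
|\cS_g|\ge\frac{6C_f^2C_g^2\tau J}{\rho p\eta},\quad|\cS_{\grad g}|\ge\frac{3p\tau J}\rho.
\]
Then, with $\Gamma\triangleq\Delta/(KJ)+\eta$ and $\omega\triangleq\rho p\tau\Gamma/M_1$,
\begin{equation}\label{eq:ros}
\widetilde T\le\frac{4\Gamma}{\lambda\tau}+a_1\Big(\frac\eta3+\frac\omega4\Big)+a_2\Big(\frac{\eta^2}{36}+\frac{\eta\omega}6\Big)
+a_3\Big(\frac{2\eta}{15}+\frac\omega3\Big)+a_4\frac{2\eta}{15}.
\end{equation}
\end{theorem}
Taking $K=J=\lceil\epsilon^{-1/2}\rceil$ gives $\widetilde T=\cO(\epsilon)$ with $\cO(\epsilon^{-5/2})$ samples of $g_\xi$, $\cO(\epsilon^{-3/2})$ of $\grad g_\xi$, and $\cO(\epsilon^{-2})$ of $\grad f_\varphi$.

The parameters in Theorems~\ref{thm:ror} and~\ref{thm:ros} are those of \cite{LT}. Appendix~\ref{app:const} checks that \eqref{eq:ror} and \eqref{eq:ros} imply the bounds printed there.

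The batch $\cB_g$ is large because Lemma~\ref{lem:model} contains terms in $e_u$ without a factor $\norm{\bz}$. These can be removed when $\cU=\mR^d$. Zhang and Xiao \cite{ZX} obtained the corresponding gain for Euclidean prox-linear methods with smooth convex $f$.

\begin{corollary}\label{cor:better}
Let Assumptions~\ref{as:base} and~\ref{as:ror} hold with $\cU=\mR^d$, and let $0<\tau<\min\{1,\lambda/(p+2)\}$. If $J>1$, let Assumption~\ref{as:ros} hold as well. There is a constant $c$, depending only on $\tau$ and the constants in the assumptions, such that Algorithm~\ref{alg:ror} with $|\cB_g|,|\cB_{\grad g}|,|\cB_{\grad f}|\ge\epsilon^{-1}$ and $|\cS_g|,|\cS_{\grad g}|\ge cJ$ satisfies
\[
\widetilde T\le c\big(\Delta/(KJ)+\epsilon\big).
\]
\end{corollary}
With the same $K$ and $J$ as before, RoR then needs $\cO(\epsilon^{-2})$ samples of $g_\xi$ and RoS-VR needs $\cO(\epsilon^{-3/2})$. The gradient complexities are unchanged.

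\section{Conclusions}
The three complexity theorems of \cite{LT} follow from testing the sampled subproblem at half of the exact step, together with standard variance estimates. For the prox-linear methods, a one-sided comparison of the sampled and exact models at a single point replaces the comparison of their minimizers. Since Lemma~\ref{lem:avg} allows arbitrary estimates of the inner function and its Jacobian, it applies to other estimators once their mean squared errors are known.

\begin{thebibliography}{99}\small
\bibitem{BBT} Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. 42, 330--348 (2017)
\bibitem{CSY} Chen, T., Sun, Y., Yin, W.: Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. arXiv:2008.10847 (2020)
\bibitem{SPIDER} Fang, C., Li, C.J., Lin, Z., Zhang, T.: SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. In: NeurIPS (2018)
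\bibitem{FH} Fatkhullin, I., He, N.: Taming nonconvex stochastic mirror descent with general Bregman divergence. In: AISTATS (2024). arXiv:2402.17722
\bibitem{JBZ} Jiang, C., Bi, J., Zhang, S.: On nonsmooth and relatively weakly convex minimization. arXiv:2608.28530 (2026)
\bibitem{LT} Liu, Y., Davanloo Tajbakhsh, S.: Stochastic composition optimization of functions without Lipschitz continuous gradient. arXiv:2207.09364 (2022)
\bibitem{LFN} Lu, H., Freund, R.M., Nesterov, Y.: Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. 28, 333--354 (2018)
\bibitem{N07} Nesterov, Y.: Modified Gauss--Newton scheme with worst case guarantees for global performance. Optim. Methods Softw. 22, 469--483 (2007)
\bibitem{N13} Nesterov, Y.: Gradient methods for minimizing composite functions. Math. Program. 140, 125--161 (2013)
\bibitem{SARAH} Nguyen, L.M., Liu, J., Scheinberg, K., Tak\'a\v{c}, M.: SARAH: a novel method for machine learning problems using stochastic recursive gradient. In: ICML (2017)
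\bibitem{TPN} Tran-Dinh, Q., Pham, N.H., Nguyen, L.M.: Stochastic Gauss--Newton algorithms for nonconvex compositional optimization. arXiv:2002.07290 (2020)
\bibitem{WFL} Wang, M., Fang, E.X., Liu, H.: Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. Math. Program. 161, 419--449 (2017)
\bibitem{WG} Wu, Y., Grimmer, B.: Some unified theory for variance reduced prox-linear methods. arXiv:2412.15008 (2024)
\bibitem{ZX} Zhang, J., Xiao, L.: Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357 (2020)
\end{thebibliography}

\appendix

\section{Estimator Proofs}\label{app:est}
\subsection{Proof of Lemma~\ref{lem:rec}}
The error $\bq^+-\psi(\by)$ has mean $(1-\beta)(\bq-\psi(\bx))$. Up to a constant, each summand of $\bq^+$ is $\beta\psi_\xi(\by)+(1-\beta)(\psi_\xi(\by)-\psi_\xi(\bx))$. By Minkowski's inequality, its standard deviation is at most $\beta\sigma+L\norm{\by-\bx}$. Adding the squared mean and the variance proves the claim. \qed

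\subsection{Proof of Lemma~\ref{lem:w}}
Condition on $(\bx,\bu,\bv)$. Then $\bs$ has mean $\grad f(\bu)$, variance at most $C_f^2/|\cB_{\grad f}|$, and second moment at most $C_f^2$. The first bound follows, and so does
$\mE\norm{\bs-\grad f(g(\bx))}^2\le\ell^2\norm{\bu-g(\bx)}^2+C_f^2/|\cB_{\grad f}|$.
For the second, use $\norm{\bq+\bq'}^2\le2\norm{\bq}^2+2\norm{\bq'}^2$ in
\[
\bw-\grad F(\bx)=(\bv-\grad g(\bx))\,\bs+\grad g(\bx)\,\big(\bs-\grad f(g(\bx))\big),
\]
and take expectations. \qed

\medskip
All expectations below are finite. In each algorithm the subproblem has nonpositive optimal value, so the step length is at most a constant times $\norm{\bw}$. Also $\mE\norm{\bw}^2\le C_f^2\,\mE\norm{\bv}^2$. By induction with Lemma~\ref{lem:rec}, all iterates and estimates are square-integrable. Finally, $F$ is Lipschitz on $\cX$.

\section{SoR Proofs}\label{app:sor}
\subsection{Proof of Lemma~\ref{lem:sor}}
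Write $\bx,\bx^+,\hat\bx,\bw,\tau$ for $\bx^k,\bx^{k+1},\hat\bx^{k+1},\bw^k,\tau_k$. Let
\[
Q(\by)=\ip{\grad F(\bx),\by-\bx}+D_h(\by,\bx)/\tau,\qquad P(\by)=Q(\by)+\ip{\bw-\grad F(\bx),\by-\bx}.
\]
By \eqref{eq:sor-upper}, the left side of the lemma is at most $Q(\bx^+)$. Since $\bx^+$ minimizes the $(m/\tau)$-strongly convex function $P$, inequality \eqref{eq:growth} at $\by=\hat\bx$ gives
\[
Q(\bx^+)\le Q(\hat\bx)+e_w\norm{\hat\bx-\bx^+}-\frac m{2\tau}\norm{\hat\bx-\bx^+}^2\le Q(\hat\bx)+\frac\tau{2m}e_w^2.
\]
Finally, $\hat\bx$ minimizes $Q+D_h(\cdot,\bx)/\tau$, which vanishes at $\bx$. Hence
\begin{equation}\label{eq:half}
Q(\hat\bx)\le-D_h(\hat\bx,\bx)/\tau,
\end{equation}
and the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:sor}}
Let $\delta_k=\mE\norm{\bu^k-g(\bx^k)}^2$ and $r_k=\mE\norm{\bx^{k+1}-\bx^k}^2$. The step size condition says that $(1/\tau_k-1)m/2\ge2C_g^2$. Combine Lemma~\ref{lem:sor} with Lemma~\ref{lem:w}, using $\ell=L_f$ and $\mE e_v^2\le C_f^2C_g^2/|\cB^k_{\grad g}|$, to get
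\begin{align*}
\frac{\mE D_h(\hat\bx^{k+1},\bx^k)}{\tau_k}\le{}&\mE[F(\bx^k)-F(\bx^{k+1})]-2C_g^2r_k+\tau_kL_f\delta_k
+\frac{\tau_kC_f^2}{L_f}\Big(\frac1{|\cB^k_{\grad f}|}+\frac1{|\cB^k_{\grad g}|}\Big).
\end{align*}
Lemma~\ref{lem:rec}, applied to $g_\xi$ conditionally on the past, gives
\[
\delta_{k+1}\le(1-\beta_k)^2\delta_k+2C_g^2r_k+2\beta_k^2\sigma_g^2/|\cB_g^{k+1}|.
\]
Add the two inequalities. The terms in $r_k$ cancel and $(1-\beta_k)^2+\tau_kL_f\le1$, so
\[
\tau_k\,\mE\big[D_h(\hat\bx^{k+1},\bx^k)/\tau_k^2\big]\le\mE V^k-\mE V^{k+1}+\zeta_k.
\]
Replace the leading factor $\tau_k$ by $\pi_k\le\tau_k$, sum over $k$, and use $V^K\ge0$. \qed

\section{RoR and RoS Proofs}\label{app:ror}
\subsection{Proof of Lemma~\ref{lem:model}}
Write $g$ and $\grad g$ for their values at $\bx$, and let $H=L_fh_f$. If $\psi$ is $\gamma C_f$-Lipschitz, then
\begin{equation}\label{eq:incr}
\big|[\psi(\bu+\bv^\top\bz)-\psi(\bu)]-[\psi(g+\grad g^\top\bz)-\psi(g)]\big|\le\gamma(2e_u+e_v\norm{\bz}).
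\end{equation}
This applies to $f$ with $\gamma=1$ and to $H$ with $\gamma=\rho$.

By \eqref{eq:lin}, inequality \eqref{eq:incr} for $f$, and then the relative smoothness of $f$ at $\bu$,
\begin{align*}
F(\by)-F(\bx)&\le f(\bu+\bv^\top\bz)-f(\bu)+pD_{h_g}(\by,\bx)+2e_u+e_v\norm{\bz}\\
&\le\ip{\bw,\bz}+D_H(\bu+\bv^\top\bz,\bu)+pD_{h_g}(\by,\bx)+2e_u+(e_v+e_s)\norm{\bz}.
\end{align*}
As $\tau\le1$, the first three terms sum to at most $P(\by)-(\lambda/\tau-p)D_{h_g}(\by,\bx)$. Now $\lambda/\tau-p=M_1/\tau^2+2$ and $D_{h_g}(\by,\bx)\ge\frac12\norm{\bz}^2$, which proves \eqref{eq:lower}.

Next, expand the distances $D_H$ in $P$ and $Q$, and apply \eqref{eq:incr} to $H$:
\[
\tau\big(P(\by)-Q(\by)\big)\le\tau e_w\norm{\bz}+\rho(2e_u+e_v\norm{\bz})+\norm{\bv\grad H(\bu)-\grad g\,\grad H(g)}\,\norm{\bz}.
\]
The vector in the last term is $(\bv-\grad g)\grad H(\bu)+\grad g\,(\grad H(\bu)-\grad H(g))$, whose norm is at most $\rho e_v+\kappa e_u$. This proves \eqref{eq:upper}. \qed

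\subsection{Proof of Lemma~\ref{lem:avg}}
Take $\by=\bx^+$ in \eqref{eq:lower} and use $(e_v+e_s)\norm{\bz}\le\norm{\bz}^2+\frac12(e_v^2+e_s^2)$. On averaging, the values of $F$ telescope and $\overline{e_u}\le U$. This gives \eqref{eq:G}.

By \eqref{eq:upper}, Lemma~\ref{lem:mid} applies with $\mu=\lambda/\tau$, $a=2\rho e_u/\tau$ and $b=e_w+(2\rho e_v+\kappa e_u)/\tau$. It gives the bound on $T$, and
\[
\widetilde T\le\frac{4\overline G}{\lambda\tau}+\frac{8\rho U}{\lambda\tau^2}+\frac{2\overline{b^2}}{\lambda^2}.
\]
Lemma~\ref{lem:w} gives $\overline{e_w^2}\le2(\kappa^2U^2+Y+Z)$. By the Cauchy--Schwarz inequality with weights $1,2\rho,\rho$,
\[
\overline{b^2}\le(1+3\rho)\Big(2(\kappa^2U^2+Y+Z)+\frac{2\rho Y}{\tau^2}+\frac{\kappa^2U^2}{\rho\tau^2}\Big).
\]
Since $1/\lambda\le\theta/p$ and $(1+3\rho)/\lambda^2\le\theta/p^2$, we obtain \eqref{eq:T}. \qed

\subsection{Proof of Theorem~\ref{thm:ror}}
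The batch sizes give $U\le M_1\epsilon/4$ and $Y,Z\le M_1\epsilon/2$. Since $\mE\norm{\bv}^2\le C_g^2$, Lemma~\ref{lem:w} gives $\overline{e_s^2}\le Z$. Hence $\overline G\le\Delta/K+M_1\epsilon$ by \eqref{eq:G}. Substitute these bounds into \eqref{eq:T}, and use $\theta\le1$ and $M_1\le\lambda\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:ros}}
Apply Lemma~\ref{lem:rec} with $\beta=0$ to $g_\xi$ and to $\grad g_\xi$, and unroll it to the last restart. Each step contributes to fewer than $J$ later errors, so
\begin{equation}\label{eq:spider}
U^2\le\frac{C_f^2\sigma_g^2}{|\cB_g|}+\frac{C_f^2C_g^2J\tau^2T}{|\cS_g|},\qquad
Y\le\frac{C_f^2C_g^2}{|\cB_{\grad g}|}+\frac{p^2J\tau^2T}{|\cS_{\grad g}|},\qquad
\overline{e_s^2}\le2Y+2Z.
\end{equation}
The last inequality is Lemma~\ref{lem:w} with $\norm{\bv}^2\le2\norm{\bv-\grad g(\bx)}^2+2C_g^2$. Put $W=\rho p\tau T$. The batch sizes give
\begin{equation}\label{eq:UYZ}
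U^2\le\frac{\eta^2}{36}+\frac{\eta W}6\le\Big(\frac\eta3+\frac W4\Big)^2,\qquad Y\le\frac{2\eta}{15}+\frac W3,\qquad Z\le\frac{2\eta}{15}.
\end{equation}
The right side of \eqref{eq:G} is therefore at most $\Delta/N+2U+\frac32Y+Z\le\Gamma+W$. Its left side equals $\overline G+M_2T+W$. Hence
\[
\overline G+M_2T\le\Gamma.
\]
In particular $\overline G\le\Gamma$. By the first bound in \eqref{eq:T} and $p\tau\ge M_1/(1+2\rho)$,
\[
\Gamma\ge\big(\tfrac12\lambda\tau+M_2\big)T=\tfrac12(p\tau+M_1)T\ge\theta M_1T,
\]
so $\theta W\le\omega$. Substituting \eqref{eq:UYZ} into \eqref{eq:T} now gives \eqref{eq:ros}. \qed

\subsection{Proof of Corollary~\ref{cor:better}}
Both $\psi=f$ and $\psi=H$ now have $\ell$-Lipschitz gradients on $\mR^d$. Replacing $\bv$ by $\grad g$ on the left of \eqref{eq:incr} costs at most $\gamma e_v\norm{\bz}$. What remains is
\[
\Big|\int_0^1\ip{\grad\psi(\bu+t\grad g^\top\bz)-\grad\psi(g+t\grad g^\top\bz),\ \grad g^\top\bz}\,dt\Big|\le\kappa e_u\norm{\bz}.
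\]
Thus the terms $2e_u$ in \eqref{eq:lower} and $2\rho e_u$ in \eqref{eq:upper} may each be replaced by $\kappa e_u\norm{\bz}$. The first replacement gives
\[
G\le F(\bx)-F(\bx^+)+\tfrac14(\kappa e_u+e_v+e_s)^2.
\]
The second lets us apply Lemma~\ref{lem:mid} with $a=0$ and $b=e_w+2(\rho e_v+\kappa e_u)/\tau$. Average over the steps, using $\overline{e_s^2}\le2(Y+Z)$ and $\overline{e_w^2}\le2(\kappa^2U^2+Y+Z)$. This yields
\[
T+\widetilde T\le c_1\big(\Delta/N+U^2+Y+Z\big).
\]
By \eqref{eq:spider}, $U^2+Y+Z\le c_2(\epsilon+T/c)$; for $J=1$ the mini-batch variance bounds give this without the term in $T$. The constants $c_1,c_2$ depend only on $\tau$ and the constants in the assumptions. For $c=c_1\max\{1,c_2\}$, the term in $T$ is absorbed by the left side. \qed

\section{Comparison with the Original Constants}\label{app:const}
This appendix is not used in the proofs. It translates the bounds of \cite{LT} into our notation.

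The bound of \cite[Theorem~3.1]{LT} is \eqref{eq:ror} with three larger coefficients. It has $(4+6\rho)\Delta$ in place of $4\Delta$. In the coefficient of $\epsilon$, it has $4+12\rho$ in place of $4$ and $3\rho M_1/(p^2\tau^2)$ in place of $2\rho M_1/(p^2\tau^2)$.

For \cite[Theorem~3.2]{LT}, rescale its constants $A_0,\dots,A_4$ as
\[
(a_0',\dots,a_4')=\frac2{pM_1}\Big(A_0,\ \frac{A_1}{C_f},\ \frac{A_2}{C_f^2},\ \frac{A_3}{C_f^2},\ \frac{A_4}{C_f^2C_g^2}\Big).
\]
Their definitions give
\[
a_0'=\frac{4+12\rho}{M_1}\ge\frac4{\lambda\tau},\quad a_1'=a_1+2a_0',\quad a_2'=a_2,\quad a_3'\ge a_3+\tfrac32a_0',\quad a_4'=a_4+a_0'.
\]
With $\omega'=\rho p\tau\big(\Delta/(M_1KJ)+\epsilon\big)\ge\omega$, the bound printed there equals
\[
\frac{a_0'\Delta}{KJ}+a_1'\Big(\frac\eta3+\frac{\omega'}4\Big)+a_2'\Big(\frac{\eta^2}{36}+\frac{\eta\omega'}6\Big)
+a_3'\Big(\frac{2\eta}{15}+\frac{\omega'}3\Big)+a_4'\frac{2\eta}{15}.
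\]
The excesses of $a_1',a_3',a_4'$ over $a_1,a_3,a_4$ contribute at least $(\frac23+\frac15+\frac2{15})a_0'\eta=a_0'\eta$. Together with the first term, this is $a_0'\Gamma\ge4\Gamma/(\lambda\tau)$. The printed bound is therefore at least the right side of \eqref{eq:ros}.

\end{document}
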